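\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{On the Optimal Lower-Level Training Time of Gradient Methods for Bilevel Optimization with a PL Lower Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many bilevel methods move the lower-level variable by gradient steps and let the upper-level variable wait for it. We call the sum of these lower-level step sizes the training time. The MGBiO method of Huang (2023) finds an $\epsilon$-stationary point in training time $O(\epsilon^{-2})$ when the lower level is smooth, satisfies the Polyak--{\L}ojasiewicz (PL) condition, and has a Lipschitz Hessian that is nondegenerate at its unique minimizer. We determine how far this can be improved. We keep these assumptions, exact derivatives, and plain lower-level gradient steps of size at most the inverse smoothness constant, and we allow any randomized upper-level rule that queries the current iterate. For a fixed condition number $\kappa\ge4$ and an unconstrained upper level, the optimal dimension-free training time is
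\[
\epsilon^{-2}\exp\Big(-(1+o(1))\sqrt{2\omega\log(1/\epsilon)}\Big),\qquad \omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
Our method attains it by overshooting in the upper-level variable. If that variable must stay nonnegative, the optimal training time is $\Theta(\epsilon^{-2})$. With the other problem constants normalized to one, the number of iterations is $\Theta(\kappa\epsilon^{-2})$ in the nonnegative case. In the unconstrained case it is $\kappa\epsilon^{-2}/\Lambda$ up to a factor $O(\log^2\Lambda)$, where $\Lambda=\min\{\log(1/\epsilon),\sqrt\kappa\}$. All lower bounds hold already for strongly convex lower levels.
\end{abstract}

\section{Introduction}
Bilevel optimization models a leader who chooses $x$ and a follower who responds with $y$. We consider
\begin{align}\label{eq:prob}
\min_{x\in\X}\ & F(x)=f(x,y^*(x)) && \text{(Upper-Level)}\\
\text{s.t. }& y^*(x)=\arg\min_{y\in\R^p} g(x,y), && \text{(Lower-Level)}\nonumber
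\end{align}
where $\X\subseteq\R^d$ is closed and convex, and $g(x,\cdot)$ is a possibly nonconvex PL function. Huang~\cite{huang} solves this problem with the momentum-based method MGBiO, assuming that the lower-level Hessian is nondegenerate at the minimizer. The lower-level update of MGBiO has the form
\begin{equation}\label{eq:fol}
y_{t+1}=y_t-\lambda_t\nabla_y g(x_t,y_t).
\end{equation}
We call $\sum_t\lambda_t$ the \emph{training time}. It measures how long the follower's gradient flow has run. When the follower is a separate learner or a physical system, the leader cannot replace~\eqref{eq:fol}, and this quantity is the elapsed time.

The analysis in~\cite{huang} keeps the upper-level step size below a fixed multiple of the lower-level one. It gives training time $O(\epsilon^{-2})$, and the bound is the same for $\X=\R^d$ and for a general convex set. Such a bound looks unavoidable. The leader needs about $\epsilon^{-2}$ moves of length $\epsilon$, and the follower needs a constant time to catch up with each one.

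\begin{table}[t]
\centering
\caption{Cost of finding an $\epsilon$-stationary point under Assumptions~\ref{a1}--\ref{a4} with the update~\eqref{eq:fol}. Here $\ell=\log(1/\epsilon)$ and $\Lambda=\min\{\ell,\sqrt\kappa\}$. The lower bounds concern the methods of Definition~\ref{d:method}.}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c}
\hline
\textbf{Set $\X$}&\textbf{Result}&\textbf{Training time}&\textbf{Iterations}\\\hline
convex&MGBiO~\cite{huang}&$O_\kappa(\epsilon^{-2})$&$O_\kappa(\epsilon^{-2})$\\
convex&Theorem~\ref{t2}(a)&$O(\epsilon^{-2})$&$O(\kappa\epsilon^{-2})$\\
$\R^d_+$&Theorem~\ref{t4}&$\Omega(\epsilon^{-2})$&$\Omega(\kappa\epsilon^{-2})$\\\hline
$\R^d$&Theorem~\ref{t1}&$\epsilon^{-2}e^{-(1-o(1))\sqrt{2\omega\ell}}$&$O_\kappa(\epsilon^{-2}\sqrt\ell)$\\
$\R^d$&Theorem~\ref{t2}(b)&--&$O(\kappa\epsilon^{-2}\log^2\Lambda/\Lambda)$\\
$\R^d$&Theorem~\ref{t3}&$\Omega(\kappa^{-1}\epsilon^{-2}e^{-\sqrt{2\omega\ell}})$&$\Omega(\kappa\epsilon^{-2}/\Lambda)$\\\hline
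\end{tabular}}
\end{table}

Earlier work falls into two groups. The first gives sufficient conditions on the relative speed of the two levels. It includes implicit differentiation methods~\cite{gw,jyl,dagreou}, learning in Stackelberg games~\cite{fiez}, and time-scale separation in feedback optimization~\cite{hauswirth,carnevale}. The recent single-loop analysis of Ying, Wu and Liao~\cite{ying} uses an upper-level step smaller by a factor $\kappa$ than the one allowed by the smoothness of $F$. Under comparable smoothness, every guarantee we know for the update~\eqref{eq:fol} spends training time of order at least $\epsilon^{-2}$.

The second group proves oracle lower bounds, for minimization~\cite{carmon}, strongly convex lower levels~\cite{cjz} and PL minimax problems~\cite{panli}. These bounds count queries at freely chosen points. They do not bound training time, because the steps in~\eqref{eq:fol} can be arbitrarily short. This leaves the following question.
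\begin{center}
\fbox{\parbox{0.88\textwidth}{\textbf{If the follower takes gradient steps and the leader is unrestricted, how much training time does a stationary point require?}}}
\end{center}
We answer it for exact derivatives and step sizes at most the inverse smoothness constant. Our contributions are as follows.
\begin{itemize}
\item[(1)] We give a pulsed gradient bilevel method (PGBiO). For $\X=\R^d$ and fixed $\kappa$, it reduces the training time below $\epsilon^{-2}$ by a factor that exceeds every power of $\log(1/\epsilon)$.
\item[(2)] We prove a matching dimension-free lower bound for all randomized leaders that query the current iterate. The match includes the constant $\sqrt{2\omega}$ in the exponent.
\item[(3)] We show that nonnegativity of $x$ removes the gain. Thus the common bound of~\cite{huang} has the optimal order for general convex sets, but not for $\R^d$.
\item[(4)] We determine the number of iterations as a function of $\kappa$ and $\epsilon$, up to a constant on $\R^d_+$ and up to a factor $O(\log^2\Lambda)$ on $\R^d$.
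\end{itemize}
Several ingredients are classical. Shaping an input so that a linear system settles sooner goes back to~\cite{smith,singer}, and Seidman~\cite{seidman} quantified how large fast controls must be. We use the residual polynomials of Chebyshev iteration~\cite{golub} and organize corrections by a binary counter, as in~\cite{bentley}. Our hard instances use a chain in the style of Carmon et al.~\cite{carmon}.

\subsection*{Notations}
$\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb P_\X$ is the projection onto $\X$. Put $\ell=\log(1/\epsilon)$, $\Lambda=\min\{\ell,\sqrt\kappa\}$, $\omega(s)=\log\frac{\sqrt s+1}{\sqrt s-1}$ and $\omega=\omega(\kappa)$. For a polynomial $P$, $|P|_1$ is the sum of the absolute values of its coefficients, and $\|P\|_\infty=\max_{[1,\kappa]}|P|$. $T_m$ is the Chebyshev polynomial of degree $m$. The positive constants $c,C,\epsilon_0$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The symbols $O_\kappa(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ with $\kappa$ fixed.

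\section{Preliminaries}
\subsection{Assumptions}
We use the assumptions of the unimodal case of~\cite{huang}, imposed for all $x\in\R^d$. The lower-level smoothness constant is $\kappa\ge4$, and every other constant is one. The initial points $x_0\in\X$ and $y_1$ are given.

\begin{assumption}\label{a1}
$g$ is twice continuously differentiable, $g(x,\cdot)$ has a unique minimizer $y^*(x)$, and $\|\nabla_yg(x,y)\|^2\ge2\big(g(x,y)-g(x,y^*(x))\big)$. The eigenvalues of $\nabla^2_{yy}g(x,y^*(x))$ lie in $[1,\kappa]$.
\end{assumption}
\begin{assumption}\label{a2}
At $(x,y^*(x))$ we have $\|\nabla_yf\|\le1$ and $\|\nabla^2_{xy}g\|\le1$. In each argument, $\nabla_xf$ and $\nabla_yf$ are $1$-Lipschitz, and $\nabla_xg$ and $\nabla_yg$ are $\kappa$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a3}
$\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $1$-Lipschitz in each argument.
\end{assumption}
\begin{assumption}\label{a4}
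$F(x_0)-\inf_\X F\le1$ and $g(x_0,y_1)-g(x_0,y^*(x_0))\le1$.
\end{assumption}

A point $x\in\X$ is \emph{$\epsilon$-stationary} if $\|\G(x)\|\le\epsilon$, where $\G(x)=x-\mathbb P_\X(x-\nabla F(x))$. For $\X=\R^d$ this means $\|\nabla F(x)\|\le\epsilon$.

\begin{definition}\label{d:method}
At iteration $t$, a \emph{gradient-follower method} chooses $x_t\in\X$ and receives the values and all available derivatives of $f$ and $g$ at $(x_t,y_t)$. It then chooses $\lambda_t\in[0,1/\kappa]$, and $y_{t+1}$ is given by~\eqref{eq:fol}. Its choices and its output may depend on the whole history and on a random seed.

For $T<\infty$, the method has \emph{budget} $(\tau,T)$ if, on every instance of every dimension and with probability at least $1/2$, it outputs an $\epsilon$-stationary point within $T$ iterations and training time $\tau$.
\end{definition}

MGBiO is a gradient-follower method. So is a warm-started double-loop method whose inner loop is~\eqref{eq:fol}. A query with $\lambda_t=0$ costs one iteration and no training time.

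\subsection{Useful Lemmas}
Let $\hat\nabla f=\nabla_xf-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\nabla_yf$. We evaluate it only near $y^*(x)$, so the spectral clipping of~\cite{huang} is not needed.

\begin{lemma}\label{l1}
Under Assumptions~\ref{a1}--\ref{a3}, the following hold.
\begin{itemize}
\item[(i)] The Jacobian $J(x)$ of $y^*$ has norm at most $1$ and is $4$-Lipschitz. The gradient $\nabla F$ is $8$-Lipschitz.
\item[(ii)] If $\|y-y^*(x)\|\le1/10$, then $\|\hat\nabla f(x,y)-\nabla F(x)\|\le5\|y-y^*(x)\|$.
\item[(iii)] With $H=\nabla^2_{yy}g(x,y^*(x))$,
\[
\|\nabla_yg(x+u,y^*(x)+v)-H(v-J(x)u)\|\le\tfrac12(\|u\|+\|v\|)^2.
\]
\item[(iv)] For fixed $x$, a step~\eqref{eq:fol} of size $\lambda\le1/\kappa$ multiplies the gap $g(x,y)-g(x,y^*(x))$ by at most $1-\lambda$. This gap is at least $\frac12\|y-y^*(x)\|^2$. If $\|y-y^*(x)\|\le1/2$, the step multiplies this distance by at most $1-\lambda/2$.
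\end{itemize}
\end{lemma}

\begin{lemma}\label{l2}
Let $\Pi(h)=\prod_t(1-\lambda_th)$ with $\lambda_t\in[0,1/\kappa]$ and $\tau=\sum_t\lambda_t$. Let $P$ consist of the terms of $\Pi$ of degree less than $m$. Then $|P|_1\le e^\tau$, and for $h\in[0,\kappa]$,
\[
\max\{0,1-h\tau\}\le\Pi(h)\le1,\qquad|\Pi(h)-P(h)|\le(h\tau)^m/m!.
\]
\end{lemma}

\section{Pulsed Gradient Bilevel Method}
\subsection{Method}
To move by $\delta$, the leader first plays large multiples of $\delta$ around its current point for a few short steps. Near the minimizer, $m$ such steps can change the follower's error by a degree-$m$ polynomial in the Hessian applied to $J\delta$. The multiples are computed in advance and do not depend on the Hessian.

\begin{definition}\label{d:sched}
A \emph{schedule} with $S$ moves consists of checkpoints $0=t_0<t_1<\dots<t_S=n$, step sizes $\lambda_1,\dots,\lambda_n\in(0,1/(2\kappa)]$, and real weights $c_{t,i}$ for $1\le t\le n$ and $1\le i\le S$, with $c_{t,i}=0$ for $t\le t_{i-1}$. Its \emph{residuals} are the polynomials
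\begin{equation}\label{eq:res}
R_{0,i}=1,\qquad R_{t,i}(h)=(1-\lambda_th)R_{t-1,i}(h)+\lambda_th\,(1-c_{t,i}).
\end{equation}
It is \emph{admissible} if $\sum_{i\le j}\|R_{t_j,i}\|_\infty\le2$ for every $j$. Its \emph{amplitude} is $A=S\max\{1,\max_{t,i}|c_{t,i}|\}$.
\end{definition}

The number $R_{t,i}(h)$ is the fraction of move $i$ that a follower mode of curvature $h$ has yet to complete. Algorithm~\ref{alg} repeats one schedule in epochs. There, $\mathrm{step}(x,\lambda)$ denotes one iteration~\eqref{eq:fol} with leader point $x$ and step size $\lambda$.

\begin{algorithm}[t]
\caption{PGBiO Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon$, a schedule, $x_0$, $y_1$. Set $r=\epsilon/100$ and $\bar x=x_0$.
\STATE Perform $\mathrm{step}(\bar x,\frac1{2\kappa})$ for $\lceil2\kappa\log(2/r^2)\rceil$ iterations.
\LOOP
\FOR{$j=1,\dots,S$}
\STATE Set $x^\circ=\bar x+\sum_{i<j}\delta_i$, and query $(x^\circ,y)$ with step size $0$.
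\STATE Set $s=\mathbb P_\X(x^\circ-\hat\nabla f(x^\circ,y))-x^\circ$. If $\|s\|\le3\epsilon/4$, \textbf{output} $x^\circ$ and stop.
\STATE Set $\delta_j=rs/\|s\|$.
\STATE For $t=t_{j-1}+1,\dots,t_j$, perform $\mathrm{step}(\bar x+\sum_{i\le j}c_{t,i}\delta_i,\lambda_t)$.
\ENDFOR
\STATE Set $\bar x\leftarrow\bar x+\sum_{i\le S}\delta_i$, and perform $\mathrm{step}(\bar x,\frac1{2\kappa})$ for $\lceil8\kappa\rceil$ iterations.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We use three schedules. The \emph{waiting schedule} has $S=n=1$, $\lambda_1=1/(2\kappa)$ and $c_{1,1}=1$. The \emph{uniform schedule} applies the same Chebyshev pulse to every move. The \emph{counter schedule} treats each new move with a very short pulse of low accuracy. Every $2^k$ moves, it corrects the last $2^k$ moves together with a longer and more accurate pulse. The last two schedules are specified in the Appendix.

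\subsection{Convergence Results}
\begin{lemma}\label{l3}
Under Assumptions~\ref{a1}--\ref{a4}, take an admissible schedule with $A^2\epsilon\le1$. Suppose that $\X=\R^d$ or that the schedule is the waiting schedule. Then Algorithm~\ref{alg} is a gradient-follower method and outputs an $\epsilon$-stationary point within $400\epsilon^{-2}/S+1$ epochs. Each epoch uses at most $n+S+\lceil8\kappa\rceil$ iterations and training time $5+\sum_{t\le n}\lambda_t$.
\end{lemma}

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}--\ref{a4}, let $\X=\R^d$ and fix $\kappa\ge4$. As $\epsilon\to0$, Algorithm~\ref{alg} with the counter schedule finds an $\epsilon$-stationary point in $O_\kappa(\epsilon^{-2}\sqrt\ell)$ iterations and training time at most
\[
\epsilon^{-2}\exp\big(-(1-o(1))\sqrt{2\omega\ell}\big).
\]
\end{theorem}

\begin{remark}
Reducing the follower's error by $e^{-m\omega}$ takes a pulse of degree $m$. Such a pulse is needed about once every $e^{m\omega}$ moves. The nonlinearity of $g$ limits the weights to about $\epsilon^{-1/2}$, so the pulse lasts about $\epsilon^{1/(2m)}$. The most expensive degree determines the rate, and $\min_{m>0}\{m\omega+\ell/(2m)\}=\sqrt{2\omega\ell}$.
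\end{remark}

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1}--\ref{a4}, let $\kappa\ge4$ and $\epsilon\le e^{-2}$. With a suitable schedule, Algorithm~\ref{alg} finds an $\epsilon$-stationary point
\begin{itemize}
\item[(a)] in training time $O(\epsilon^{-2})$ and $O(\kappa\epsilon^{-2})$ iterations, for every closed convex $\X$;
\item[(b)] in $O(\kappa\epsilon^{-2}\log^2\Lambda/\Lambda)$ iterations, for $\X=\R^d$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\ell\ge\sqrt\kappa$, part (b) gives $O(\sqrt\kappa\log^2\kappa\cdot\epsilon^{-2})$ iterations. Up to logarithms this is the accelerated dependence on $\kappa$, although the follower uses plain gradient steps of size $1/(2\kappa)$.
\end{remark}

\section{Lower Bounds for Gradient-Follower Methods}
\subsection{Hard Instances}
A \emph{probe} is a diagonal matrix $D$ with eigenvalues in $[1,\kappa]$, together with vectors $b,b'$ of norm at most one, such that the \emph{gain} $\sigma=\langle b',D^{-1}b\rangle$ is positive. The lower level has one \emph{cell} $(z_j,w_j)$ for each coordinate $x_j$, where $z_j$ is a vector and $w_j$ is a scalar:
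\begin{gather}
g(x,y)=\sum_{j=1}^d\Big[\tfrac12\langle z_j,Dz_j\rangle+w_j^2-\eta\,x_j\langle b,z_j\rangle-\eta\,\Theta(x_j,w_j)\Big],\label{eq:g}\\
\Theta(x,w)=\frac{x^2w}{\sqrt{1+x^2+w^2}}.\nonumber
\end{gather}
The variable $z_j$ delays the effect of $x_j$. The variable $w_j$ records overshoots of either sign.

Fix a smooth nondecreasing function $\psi$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\Psi(t)=\int_0^t\psi(|s|)\,ds$ and $\varphi=2\arctan$. Put
\[
a=4C_0\epsilon,\qquad\beta=\eta\sigma/4,\qquad N=\lfloor\beta/a^2\rfloor,\qquad\rho=C_2/\sqrt\beta .
\]
Here $\eta\in(0,1)$ and $C_0,C_2\ge1$ are absolute constants fixed in the proof of Lemma~\ref{l4}. For distinct hidden indices $j_1,\dots,j_N$, set $\xi_0=1$ and $\xi_i=(\langle b',z_{j_i}\rangle-w_{j_i})/a$. Define
\begin{align}
\Gamma(x,y)&=-a^2\sum_{i=1}^N\big[\psi(\xi_{i-1})\,\varphi(x_{j_i}/a)+\Psi(x_{j_i}/a)\big],\label{eq:chain}\\
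f(x,y)&=\frac1{C_0}\Big[\chi(x,y)\,\Gamma(x,y)+\frac\beta2\|x\|^2\Big],\qquad\chi(x,y)=1-\psi\big(\|(x,y)\|/\rho\big).\nonumber
\end{align}
The initial points are $x_0=0$ and $y_1=0$.

\begin{lemma}\label{l4}
Let $\epsilon\le c\sigma^2$ and $\X\in\{\R^d,\R^d_+\}$. The instance satisfies Assumptions~\ref{a1}--\ref{a4}, and $g(x,\cdot)$ is $1$-strongly convex. Moreover $N-1\ge c\sigma\epsilon^{-2}$, and every $\epsilon$-stationary point has $\|x\|\le\rho$ and $x_{j_N}\ge a$.
\end{lemma}

Under~\eqref{eq:fol}, a cell with scalar input $x$ evolves by
\begin{equation}\label{eq:cell}
z^+=(I-\lambda D)z+\lambda\eta xb,\qquad w^+=(1-2\lambda)w+\lambda\eta\,\partial_w\Theta(x,w).
\end{equation}
A \emph{passage} is a finite run of~\eqref{eq:cell} with step sizes in $[0,1/\kappa]$. It starts with $\|z\|\le a/8$ and $w\ge0$, and it ends with $\langle b',z\rangle-w\ge a/2$ and $w\le\rho$. Its inputs must be nonnegative when $\X=\R^d_+$.

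\subsection{Complexity Results}
\begin{lemma}\label{l5}
In the setting of Lemma~\ref{l4}, suppose that every passage has training time at least $\tau_0$ and at least $n_0$ steps. Then every gradient-follower method with budget $(\tau,T)$ satisfies
\[
\tau\ge c\sigma\epsilon^{-2}\tau_0,\qquad T\ge c\sigma\epsilon^{-2}n_0.
\]
\end{lemma}

\begin{lemma}\label{l6}
For every integer $m\ge1$ and every $\kappa'\in[4,\kappa]$, there is a probe with gain $\sigma\ge\frac13e^{-m\omega(\kappa')}$ and the following property. If $\epsilon\le c\sigma^2$, every passage has more than $m$ steps and training time at least $c\min\{1,m\epsilon^{1/(2m)}/\kappa'\}$.
\end{lemma}

\begin{theorem}\label{t3}
Let $\kappa\ge4$ and $\epsilon\le\epsilon_0$. Every gradient-follower method with budget $(\tau,T)$ under Assumptions~\ref{a1}--\ref{a4} with $\X=\R^d$ satisfies
\[
\tau\ge\frac c\kappa\,\epsilon^{-2}\exp\big(-\sqrt{2\omega\ell}\big),\qquad T\ge\frac{c\,\kappa}{\Lambda}\,\epsilon^{-2}.
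\]
\end{theorem}

\begin{theorem}\label{t4}
Let $\kappa\ge4$ and $\epsilon\le\epsilon_0$. Every gradient-follower method with budget $(\tau,T)$ under Assumptions~\ref{a1}--\ref{a4} with $\X=\R^d_+$ satisfies $\tau\ge c\epsilon^{-2}$ and $T\ge c\kappa\epsilon^{-2}$.
\end{theorem}

\begin{remark}
Theorems~\ref{t1} and~\ref{t3} give the optimal training time stated in the abstract. Theorems~\ref{t2}(a) and~\ref{t4} match up to constants. The lower bounds hold even if $g$ is known in advance, and the dimension of the instances is polynomial in $T$ and $1/\epsilon$. The gain in Theorem~\ref{t1} concerns time only, since Theorem~\ref{t3} still requires $\Omega(\epsilon^{-2})$ iterations.
\end{remark}

\section{Conclusions}
With exact derivatives and a follower that takes plain gradient steps, the time-scale separation used by MGBiO is necessary for a nonnegative leader. An unconstrained leader can reduce the training time by the factor $\exp((1+o(1))\sqrt{2\omega\log(1/\epsilon)})$, and by no more. Our bounds on the number of iterations on $\R^d$ still differ by a factor $O(\log^2\Lambda)$. We have not treated stochastic gradients or followers with their own momentum, and we make no claim about the numerical behavior of large pulses.

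\appendix
\section{Appendix}
We use two published results.

\begin{lemma}[\cite{karimi}]\label{lqg}
If a smooth function $\phi$ has a unique minimizer $y^*$ and $\|\nabla\phi\|^2\ge2(\phi-\phi(y^*))$, then $\phi(y)-\phi(y^*)\ge\frac12\|y-y^*\|^2$.
\end{lemma}

\begin{lemma}[Chebyshev; see \cite{achieser}]\label{lcheb}
Let $s>1$ and $m\ge1$. The best uniform approximation of $1/(s-t)$ on $[-1,1]$ by polynomials of degree less than $m$ has error $(s-\sqrt{s^2-1})^{m-1}/(s^2-1)$. This error is attained with alternating signs at $m+1$ points.
\end{lemma}

\subsection{Proofs of the Useful Lemmas}
\begin{proof}[Proof of Lemma~\ref{l1}]
(i) The implicit function theorem gives a $C^1$ branch of critical points through $(x,y^*(x))$. By the PL condition and uniqueness, this branch is $y^*$. Hence $J=-(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}g$ and $\|J\|\le1$. Along the graph of $y^*$, the maps $(\nabla^2_{yy}g)^{-1}$, $\nabla^2_{yx}g$, $\nabla_xf$ and $\nabla_yf$ are $2$-Lipschitz. So $J$ is $4$-Lipschitz, and $\nabla F=\nabla_xf+J^\top\nabla_yf$ is $(2+2+4)$-Lipschitz.

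(ii) Put $e=\|y-y^*(x)\|$. The three factors in the second term of $\hat\nabla f$ have norm at most one at $y^*(x)$. They change by at most $e$, $e/(1-e)$ and $e$. Their product therefore changes by at most $(1+e)^2/(1-e)-1\le4e$. The first term changes by at most $e$.

(iii) Integrate the derivative of $\nabla_yg$ along the segment and use Assumption~\ref{a3}.

(iv) A step lowers $g$ by at least $\frac\lambda2\|\nabla_yg\|^2$. The first two claims follow from the PL condition and Lemma~\ref{lqg}. For the last claim, the Hessians on the segment from $y^*(x)$ to $y$ have eigenvalues in $[1/2,\kappa]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
We have $|P|_1\le\prod_t(1+\lambda_t)\le e^\tau$. For $h\in[0,\kappa]$ all factors of $\Pi$ lie in $[0,1]$, which gives the bounds on $\Pi$. It also gives $|\Pi^{(m)}(h)|\le m!\sum_{|I|=m}\prod_{t\in I}\lambda_t\le\tau^m$. Taylor's theorem completes the proof.
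\end{proof}

\subsection{Convergence Analysis of PGBiO}
\begin{proof}[Proof of Lemma~\ref{l3}]
\emph{Tracking.} We show that $\|y-y^*(\bar x)\|\le r$ at the start of every epoch. For the first epoch this follows from line 2 and Lemma~\ref{l1}(iv).

Consider an epoch that starts this way. Write $\bar y=y^*(\bar x)$, $H=\nabla^2_{yy}g(\bar x,\bar y)$, $J=J(\bar x)$ and $u_t=\sum_ic_{t,i}\delta_i$. Let $\bar y+v_t$ be the follower's point after step $t$ of the schedule. Define the linearized trajectory by $\tilde v_0=v_0$ and $\tilde v_t=(I-\lambda_tH)\tilde v_{t-1}+\lambda_tHJu_t$. By~\eqref{eq:res},
\[
\tilde v_t=\prod_{s\le t}(I-\lambda_sH)\,v_0+\sum_i\big(I-R_{t,i}(H)\big)J\delta_i .
\]
Moves not yet chosen contribute nothing, because their residual is $1$.

For $h\in[1,\kappa]$, the number $1-R_{t,i}(h)$ is a convex combination of $0$ and the weights of move $i$. Hence $\|u_t\|\le Ar$ and $\|\tilde v_t\|\le r+Ar$. Suppose that $\|v_{t-1}-\tilde v_{t-1}\|\le r$. Then $\|u_t\|+\|v_{t-1}\|\le4Ar$, so the remainder in Lemma~\ref{l1}(iii) is at most $8A^2r^2\le r$. Therefore
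\[
\|v_t-\tilde v_t\|\le(1-\lambda_t)r+\lambda_tr=r,
\]
and by induction this holds throughout the epoch.

Let $\Delta_j=\sum_{i\le j}\delta_i$. Lemma~\ref{l1}(i) gives $\|y^*(\bar x+\Delta_j)-\bar y-J\Delta_j\|\le2S^2r^2\le r$. By admissibility,
\[
\|\bar y+v_{t_j}-y^*(\bar x+\Delta_j)\|\le r+\|v_0\|+r\sum_{i\le j}\|R_{t_j,i}\|_\infty+r\le5r .
\]
Line 10 runs for a time between $4$ and $5$. By Lemma~\ref{l1}(iv), it reduces the last such error to at most $5e^{-2}r\le r$. This starts the next epoch as claimed.

\emph{Descent.} By Lemma~\ref{l1}(ii), the estimator in line 6 has error at most $25r=\epsilon/4$. If the method stops, then $\|\G(x^\circ)\|\le\|s\|+\epsilon/4\le\epsilon$. Otherwise $r\le\|s\|$, so $x^\circ+\delta_j\in\X$. The projection satisfies $\langle\hat\nabla f,s\rangle\le-\|s\|^2$, and hence
\[
F(x^\circ+\delta_j)\le F(x^\circ)-r\|s\|+r\epsilon/4+4r^2\le F(x^\circ)-\epsilon^2/400 .
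\]
There are at most $400\epsilon^{-2}$ moves, and each completed epoch has $S$ of them. The waiting schedule plays only the points $x^\circ$ and $x^\circ+\delta_1$, which are feasible. The cost of an epoch can be read from the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Throughout, $\ell$ is sufficiently large in terms of $\kappa$. Let
\[
E_m(h)=T_m\Big(\frac{\kappa+1-2h}{\kappa-1}\Big)\Big/T_m\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
Then $E_m(0)=1$ and $\|E_m\|_\infty=1/\cosh(m\omega)\le\min\{1,2e^{-m\omega}\}$. The roots of $E_m$ lie in $[1,\kappa]$, so $|E_m|_1\le2^m$.

\emph{Parameters.} Set
\[
q=\Big\lceil\sqrt{\ell/\log\ell}\Big\rceil,\quad\log B=\frac\ell2-\ell^{2/3},\quad K=\Big\lfloor\frac{2\sqrt{\omega\log B}-3\omega q}{\log2}\Big\rfloor,\quad S=2^K .
\]
Then $\log S=(1-o(1))\sqrt{2\omega\ell}$. Since $\log q!$ has order $\sqrt{\ell\log\ell}$, we also have $q!\ge S(K+1)$. For $0\le k\le K$, put
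\[
m_k=\Big\lceil\frac{k\log2+\log(2K+2)}\omega\Big\rceil,\qquad n_k=m_k+q,\qquad\lambda^{(k)}=2B^{-1/n_k}.
\]
Thus $\|E_{m_k}\|_\infty\le2^{-k}/(K+1)$ and $n_k\le(k\log2)/\omega+2q$.

\emph{Step sizes.} Block $j$ consists of the steps $t_{j-1}<t\le t_j$. Its \emph{level} is the largest $k$ such that $2^k$ divides $j$. A block of level $k$ has $n_k$ steps of size $\lambda^{(k)}$. There are at most $2^{K-k}$ such blocks, and $2^{-k}\le e^{2\omega q-\omega n_k}$. Using $\omega n_k+(\log B)/n_k\ge2\sqrt{\omega\log B}$, we obtain
\begin{equation}\label{eq:time}
\sum_{t\le n}\lambda_t\le2n_KSe^{2\omega q}\sum_{k=0}^Ke^{-\omega n_k-(\log B)/n_k}\le2n_K(K+1)e^{-\omega q}\le\frac1{2\kappa}.
\end{equation}
In particular, every step size is allowed. Also $n\le\sum_k2^{K-k}n_k=O_\kappa(Sq)$.

\emph{Weights.} Block $j$, of level $k$, \emph{corrects} the moves $i$ with $j-2^k<i\le j$. Earlier moves have weight $1$ in this block, so their residuals are only multiplied by factors $1-\lambda_th$. Every block with index strictly between $j-2^k$ and $j$ has level less than $k$. Hence the corrections of a given move have strictly increasing levels, and there are at most $K+1$ of them.

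Fix a move $i$ that block $j$ corrects. If $i<j$, let $k'<k$ be the level of its previous correction and put $E'=E_{m_{k'}}$. Let $\Pi$ be the product of $1-\lambda_th$ over the steps from the end of that correction to the end of block $j$. If $i=j$, put $E'=1$ and take the product over block $j$. Let $P$ consist of the terms of $\Pi$ of degree less than $q$. By Lemma~\ref{l2} and~\eqref{eq:time}, $\|\Pi-P\|_\infty\le1/q!$ and $|P|_1\le3$.

The polynomial $Q=E_{m_k}-PE'$ vanishes at $0$, has degree at most $n_k$, and satisfies $|Q|_1\le2^{m_k+2}$. With $\lambda=\lambda^{(k)}$, choose the weights of move $i$ in block $j$ so that
\[
\lambda h\sum_{t=t_{j-1}+1}^{t_j}(1-c_{t,i})(1-\lambda h)^{t_j-t}=Q(h).
\]
They are found by substituting $h=(1-\zeta)/\lambda$ in $Q(h)/(\lambda h)$ and expanding in $\zeta$. This gives $|1-c_{t,i}|\le|Q|_1(2/\lambda)^{n_k}=|Q|_1B$. Consequently
\[
A\le S(1+2^{m_K+2}B)\le Be^{O_\kappa(\sqrt\ell)}\le\epsilon^{-1/2}.
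\]

\emph{Admissibility.} Write the residual after the previous correction as $E'+Z$, with $Z=0$ if $i=j$. By~\eqref{eq:res}, the residual after block $j$ is
\[
\Pi\,(E'+Z)+Q=E_{m_k}+(\Pi-P)E'+\Pi Z .
\]
By induction, the residual after a correction of level $k$ is within $(K+1)/q!$ of $E_{m_k}$. Its sup norm does not increase at later checkpoints until the next correction.

At checkpoint $j$, the binary expansion of $j$ splits the moves $1,\dots,j$ into consecutive groups with distinct sizes $2^k$, in decreasing order. A group of size $2^k$ was last corrected by the block of level $k$ at its right end. Therefore
\[
\sum_{i\le j}\|R_{t_j,i}\|_\infty\le\sum_{k=0}^K2^k\,\frac{2^{-k}}{K+1}+\frac{S(K+1)}{q!}\le2 .
\]

\emph{Cost.} Lemma~\ref{l3} applies. Line 2 takes time $O(\ell)$ and each epoch takes time at most $6$. The total training time is $O(\ell+\epsilon^{-2}/S)$, and the number of iterations is $O_\kappa(q\epsilon^{-2})$.
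\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
(a) The waiting schedule is admissible and has $A=1$. Apply Lemma~\ref{l3}.

(b) Let $S=\lfloor\Lambda/(14\log\Lambda)\rfloor$. If $S<2$, then $\Lambda$ is bounded by an absolute constant, and (a) suffices. Otherwise put
\[
\lambda=\frac1{2\kappa},\qquad k=\lceil\kappa/S^2\rceil,\qquad m=\lceil S\log S\rceil,\qquad\alpha=\frac1{4S^2}.
\]
Since $S\le\sqrt\kappa$, we have $k\le2\kappa/S^2$ and $k\lambda\le1$. For $h\in[1,\kappa]$, it follows that $\zeta=(1-\lambda h)^k$ lies in $[0,1-k\lambda/2]\subseteq[0,1-\alpha]$. Let
\[
E(\zeta)=T_m\Big(\frac{2\zeta-1+\alpha}{1-\alpha}\Big)\Big/T_m\Big(\frac{1+\alpha}{1-\alpha}\Big).
\]
Then $E(1)=1$ and $|E|\le2e^{-m/S}\le2/S$ on $[0,1-\alpha]$. The roots of $E$ are nonnegative, so $|E|_1=|E(-1)|\le T_m(4)\le8^m$.

Write $(1-E(\zeta))/(1-\zeta)=\sum_{s=1}^m\gamma_s\zeta^{m-s}$. Each $\gamma_s$ is a partial sum of coefficients of $E$, so $|\gamma_s|\le8^m$. In the uniform schedule, block $j$ has $m$ stages of $k$ steps of size $\lambda$. Move $j$ has weight $\gamma_s$ in stage $s$ of this block, and weight $1$ in later blocks.

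By~\eqref{eq:res}, the residual of a move at the end of its block is $E(\zeta)$, and afterwards it only shrinks. So the schedule is admissible. Moreover
\[
A^2\le S^264^m\le e^{7m}\le e^{14S\log S}\le e^\Lambda\le1/\epsilon .
\]
Lemma~\ref{l3} now gives
\[
O\big(\kappa\ell+\epsilon^{-2}(mk+\kappa/S)\big)=O(\kappa\epsilon^{-2}\log^2\Lambda/\Lambda)
\]
iterations.
\end{proof}

\subsection{Analysis of the Hard Instances}
\begin{proof}[Proof of Lemma~\ref{l4}]
\emph{Lower level.} The function $\Theta$ is the restriction to $s=1$ of $x^2w/\sqrt{s^2+x^2+w^2}$. The latter is smooth away from the origin and homogeneous of degree two. So the second and third derivatives of $\Theta$ are bounded.

The Hessian of $g$ is block diagonal over the cells. For a small absolute $\eta$, the eigenvalues of $\nabla^2_{yy}g$ lie in $[1,\kappa]$ everywhere, and $g$ satisfies all its conditions in Assumptions~\ref{a1}--\ref{a3}. We record that
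\begin{equation}\label{eq:heat}
\partial_w\Theta=\frac{x^2(1+x^2)}{(1+x^2+w^2)^{3/2}}\in[0,x^2],\qquad\partial_w\Theta\ge\frac{\min\{x^2,|x|\}}{4W^3}\ \text{ if }|w|\le W,\ W\ge1 .
\end{equation}
The minimizer of cell $j$ has $z_j^*=\eta x_jD^{-1}b$ and $0\le w_j^*\le x_j^2$. It is $C\eta$-Lipschitz in $x_j$. In particular $y^*(0)=0$ and $\langle b',z_j^*\rangle=4\beta x_j$.

\emph{Upper level.} Each summand of $\Gamma$ has gradient $O(a)$ and Hessian $O(1)$, and each variable appears in at most two summands. Hence $\|\nabla\Gamma\|\le Ca\sqrt N\le C\sqrt\beta$ and $\|\nabla^2\Gamma\|\le C$. Since $\Gamma(0)=0$, we have $|\Gamma|\le C\sqrt\beta\rho$ on the support of $\chi$. The product rule gives an absolute $C_1\ge1$, independent of $\rho\ge1$, such that
\[
\|\nabla(\chi\Gamma)\|\le C_1\sqrt\beta,\qquad\|\nabla^2(\chi\Gamma)\|\le C_1 .
\]
Take $C_0=2C_1^2+1$ and $C_2=8C_1+5$. Then $f$ satisfies Assumption~\ref{a2}. Also
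\begin{equation}\label{eq:conf}
\|C_0\nabla F(x)-\beta x\|\le2C_1\sqrt\beta .
\end{equation}
Since $F(0)=0$, it follows that $C_0F(x)\ge\frac\beta2\|x\|^2-2C_1\sqrt\beta\|x\|\ge-2C_1^2$. This gives Assumption~\ref{a4}.

Choose the constant in the hypothesis $\epsilon\le c\sigma^2$ so that $a\le\beta^2/13$. Then $N-1\ge\beta/(2a^2)$, which is the claimed bound on $N$.

\emph{Stationary points.} Let $x$ be $\epsilon$-stationary. Both choices of $\X$ contain $(1-\beta/C_0)x$, and projection is nonexpansive. So~\eqref{eq:conf} gives $\beta\|x\|\le a/4+2C_1\sqrt\beta\le(2C_1+1)\sqrt\beta$. Thus $\|(x,y^*(x))\|\le2\|x\|<\rho/2$, and $\chi=1$ near this point. Consequently
\[
C_0\,\partial_{j_i}F(x)=\beta x_{j_i}-aM_i+e_i,\qquad M_i=\psi(\xi_{i-1})\varphi'(x_{j_i}/a)+\psi(|x_{j_i}|/a).
\]
The term $e_i$ comes from differentiating $\xi_i$ along $y^*$. It satisfies $|e_i|\le C\eta a\le a/4$ when $\eta$ is small enough. We have $0\le M_i\le3$. Since $\varphi'\ge1$ on $[-1,1]$, we also have $M_i\ge1$ whenever $\xi_{i-1}\ge1$.

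The $j$-th coordinate of $\G(x)$ is $\partial_jF$ on $\R^d$ and $\min\{x_j,\partial_jF\}$ on $\R^d_+$. In both cases $C_0\partial_jF\ge-a/4$, and either $C_0\partial_jF\le a/4$ or $x_j\le\epsilon$. Hence $\xi_{i-1}\ge1$ implies $a/2\le\beta x_{j_i}\le7a/2$. This in turn gives
\[
\xi_i\ge\frac{4\beta x_{j_i}-x_{j_i}^2}a\ge2-\frac{49a}{4\beta^2}\ge1 .
\]
Induction from $\xi_0=1$ yields $x_{j_N}\ge a/(2\beta)\ge a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l5}]
Choose $j_1,\dots,j_N$ uniformly among the distinct tuples from $\{1,\dots,d\}$. Call $(x,y)$ \emph{inside} if $\|(x,y)\|\le\rho$. Call cell $j$ \emph{quiet} if $\|(x_j,z_j,w_j)\|\le a/8$. At an inside point, at most $64\rho^2/a^2$ cells are not quiet. If cell $j_i$ is quiet, then $|\xi_i|<1/2$ and $|x_{j_i}|/a<1/2$.

\emph{A simulated run.} Let $f^{[k]}$ be $f$ with the sum~\eqref{eq:chain} restricted to $i\le k$. It depends only on $j_1,\dots,j_k$, and $g$ does not depend on the hidden indices. Simulate the method for at most $T$ iterations, starting with $k=1$ and $s_1=1$. At iteration $t$, if $k<N$, the query is inside, and $\xi_k(y_t)\ge1/2$, increase $k$ by one and set $s_k=t$. Then answer the query using $f^{[k]}$ and $g$. Put $s_i=\infty$ if $k$ never reaches $i$.

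Call the run \emph{bad} in either of two cases:
\begin{itemize}
\item for some $i\ge2$, cell $j_i$ is not quiet at an inside query with $t\le s_i$;
\item $s_N=\infty$, and the output $\hat x$ has $\|\hat x\|\le\rho$ and $|\hat x_{j_N}|>a/8$.
\end{itemize}
The queries with $t\le s_i$ are determined by the seed and $j_1,\dots,j_{i-1}$. So is the output when $s_i=\infty$. Given these data, $j_i$ is uniform on at least $d-N$ indices. The run is therefore bad with probability at most $64N(T+1)\rho^2/(a^2(d-N))$. Choose $d$ so that this is at most $1/4$.

\emph{Agreement with the true run.} Consider a run that is not bad. Near a query that is not inside, $\chi=0$, so $f=f^{[k]}$. Now consider an inside query, and suppose that the updated value of $k$ is less than $N$. Then $\xi_k<1/2$, because either $k$ did not increase, or it just increased and cell $j_k$ is quiet. The cells $j_i$ with $i>k$ are also quiet. All summands with $i>k$ thus vanish near the query, and again $f=f^{[k]}$ there. By induction on $t$, the simulated run is the true run.

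\emph{Counting passages.} With probability at least $1/4$, the method succeeds within its budget and the run is not bad. Fix such a run. Lemma~\ref{l4} forces $s_N<\infty$. By~\eqref{eq:cell} and~\eqref{eq:heat}, every $w_j$ stays nonnegative. For each $i<N$, cell $j_i$ has $\|z_{j_i}\|\le a/8$ at iteration $s_i$. At iteration $s_{i+1}$ it has $\xi_i\ge1/2$ and $w_{j_i}\le\rho$. The steps $s_i\le t<s_{i+1}$ therefore form a passage. These $N-1$ passages use disjoint steps, and $N-1\ge c\sigma\epsilon^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l6}]
\emph{The probe.} Map $[-1,1]$ affinely onto $[1,\kappa']$ and apply Lemma~\ref{lcheb} with $s=(\kappa'+1)/(\kappa'-1)$. The best approximation of $1/h$ on $[1,\kappa']$ by polynomials of degree less than $m$ has error
\[
\sigma=\frac{\kappa'-1}{2\kappa'}\,e^{-(m-1)\omega(\kappa')}\ge\tfrac13e^{-m\omega(\kappa')},
\]
attained with alternating signs at points $h_0<\dots<h_m$.

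The divided-difference weights $\pi_l\propto1/\prod_{k\ne l}(h_l-h_k)$ also alternate in sign, and they annihilate polynomials of degree less than $m$. Normalize them so that $\sum_l|\pi_l|=1$. With the appropriate overall sign, $\sum_l\pi_l/h_l=\sigma$. Put $D=\mathrm{diag}(h_l)$, $b_l=\sqrt{|\pi_l|}$ and $b'_l=\mathrm{sign}(\pi_l)\,b_l$. This probe has gain $\sigma$.

\emph{Delay.} Consider a passage with scalar inputs $x_t$, training time $\tau$ and final state $(z,w)$. Let $\Pi_t(h)=\prod_{s>t}(1-\lambda_sh)$, with the product taken over the passage. By~\eqref{eq:cell},
\begin{equation}\label{eq:out}
w+\frac a2\le\langle b',z\rangle\le\frac a8+\eta\sum_t\lambda_tx_t\,\langle b',\Pi_t(D)b\rangle .
\end{equation}
Here $\langle b',\Pi_t(D)b\rangle=\sum_l\pi_l\Pi_t(h_l)$. If there are at most $m$ steps, every $\Pi_t$ has degree less than $m$. All these terms then vanish, and~\eqref{eq:out} contradicts $w\ge0$. So there are more than $m$ steps. In general, Lemma~\ref{l2} gives
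\[
|\langle b',\Pi_t(D)b\rangle|\le\vartheta:=(\kappa'\tau)^m/m!.
\]

\emph{The cost of overshooting.} We may assume $\tau\le1/4$. Every product of factors $1-2\lambda_t$ over the passage is then at least $1/2$. Since $w\le\rho$ at the end, \eqref{eq:cell} shows that this coordinate lies in $[0,2\rho]$ throughout. By~\eqref{eq:heat},
\[
w\ge\frac\eta{64\rho^3}\sum_t\lambda_t\min\{x_t^2,|x_t|\}.
\]
For $a\le1$ we have $|x|\le\sqrt a+\min\{x^2,|x|\}/\sqrt a$. Therefore
\[
\eta\sum_t\lambda_t|x_t|\le\frac{64\rho^3}{\sqrt a}\Big(w+\frac a4\Big).
\]
Substituting in~\eqref{eq:out} gives $w+3a/8\le\vartheta\cdot64\rho^3(w+a/4)/\sqrt a$. Hence $\vartheta\ge\sqrt a/(64\rho^3)$.

Finally, $\omega(\kappa')\le\log3$, so $\rho^3\le C\sigma^{-3/2}\le C\,6^m$. Using $a\ge\epsilon$ and $m!\ge(m/e)^m$, we obtain $\tau\ge c\,m\epsilon^{1/(2m)}/\kappa'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
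Lemmas~\ref{l5} and~\ref{l6} show that, whenever $\epsilon\le ce^{-2m\omega(\kappa')}$,
\begin{equation}\label{eq:master}
\tau\ge c\,e^{-m\omega(\kappa')}\epsilon^{-2}\min\Big\{1,\frac{m\epsilon^{1/(2m)}}{\kappa'}\Big\},\qquad T\ge c\,m\,e^{-m\omega(\kappa')}\epsilon^{-2}.
\end{equation}

For the training time, take $\kappa'=\kappa$ and $m=\lceil\sqrt{\ell/(2\omega)}\rceil$. Since $\omega\le\log3$, we have $m\omega=O(\sqrt\ell)$, so the condition holds for $\epsilon\le\epsilon_0$. The first claim follows from
\[
m\omega+\ell/(2m)\le\sqrt{2\omega\ell}+\omega .
\]

For the number of iterations, take $m=\lfloor\Lambda\rfloor\ge2$ and $\kappa'=m^2$. Then $m\omega(\kappa')=m\log\frac{m+1}{m-1}\le3$, and the condition again holds. If $\Lambda=\sqrt\kappa$, the second bound in~\eqref{eq:master} gives $T\ge c\kappa\epsilon^{-2}/\Lambda$. If $\Lambda=\ell$, then $\epsilon^{1/(2m)}\ge1/e$. All step sizes are at most $1/\kappa$, so the method also has budget $(T/\kappa,T)$. The first bound in~\eqref{eq:master} then gives $T/\kappa\ge c\epsilon^{-2}/\Lambda$.
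\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Take $D=\mathrm{diag}(1,2)$, $b=(1/2,1/2)$ and $b'=(1/2,-3/4)$. The gain is $1/16$. Suppose that a passage has training time $\tau\le1/6$. With $\Pi_t$ as in~\eqref{eq:out}, Lemma~\ref{l2} gives
\[
\langle b',\Pi_t(D)b\rangle=\tfrac14\big(\Pi_t(1)-\tfrac32\Pi_t(2)\big)\le\tfrac14\big(1-\tfrac32(1-2\tau)\big)\le0 .
\]
Inequality~\eqref{eq:out} holds for every probe. The inputs are nonnegative, so it gives $w+a/2\le a/8$, which is impossible. Thus every passage takes time at least $1/6$, and hence at least $\kappa/6$ steps. Lemma~\ref{l5} completes the proof.
\end{proof}

\end{document}
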